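\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\hh}{\mathcal{H}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\zero}{\mathrm{zero}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{The Price of Removing Oscillation from\\ Accelerated Proximal Point Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The proximal point algorithm never increases its residual or its distance to a solution. Its accelerated variants oscillate in both quantities, and several methods have been designed to damp this behavior. In this paper, we determine how much oscillation acceleration requires. Among all deterministic methods whose squared residual never exceeds $1+\eps$ times an earlier value, where $0\leqslant\eps\leqslant1$, the best worst-case squared residual after $N$ iterations is of order $R^2/(N+\eps N^2)$. Here $R$ is the initial distance to the solution set. The same law holds when the restriction is placed on the squared distance to each solution, provided that $\eps=0$ or $\eps\geqslant N^{-2/3}$. The lower bounds allow unlimited memory and adaptivity. They are all attained by Halpern's iteration, restarted after every small relative decrease of the residual. With arbitrarily small positive oscillation, this algorithm has an $o(1/k^2)$ rate, converges weakly, and converges linearly under an unknown error bound.
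\end{abstract}

\section{Introduction}
Operator splitting methods are standard tools in large-scale optimization. Many of them, including the Douglas--Rachford method and the alternating direction method of multipliers, are instances of the proximal point algorithm (PPA) \cite{eckstein92}. They inherit two stability properties from it: the residual is non-increasing, and so is the distance to every solution. The second property, known as Fej\'er monotonicity, underlies much of their convergence theory \cite{bauschke17,combettes24}.

The squared residual of PPA decays at the rate $O(1/k)$. Halpern's iteration \cite{halpern67} improves this to $O(1/k^2)$ \cite{kim21,lieder21}, which is optimal \cite{park22}. Discretizations of differential equations give the Fast K-M algorithm \cite{bot23} and the Symplectic Proximal Point Algorithm (SPPA) \cite{yuan23}, whose rate on each fixed problem is $o(1/k^2)$. An adaptive version of SPPA is proposed in \cite{zhang26}.

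These methods come without the stability guarantees of PPA, and their convergence curves often oscillate. In convex minimization, such ripples motivated adaptive restarting \cite{odonoghue15}. For monotone inclusions, Yuan and Zhang \cite{yuan23} developed SPPA in order to reduce oscillation, and they observed a clear reduction in experiments. This leads to a basic question. Can an accelerated method be guaranteed not to oscillate, and if not, how much speed does a given bound on the oscillation cost?

\subsection{Existing Results}
Let $\hh$ be a real Hilbert space. We consider the inclusion $0\in A(x)$, where $A:\hh\to2^{\hh}$ is maximally monotone and the solution set $\zero(A)$ is non-empty. Let $J_A=(I+A)^{-1}$. The operators $2J_A-I$ are exactly the nonexpansive maps of $\hh$ that have a fixed point \cite{eckstein92}. For points $x_0,x_1,\dots$, we write
\[
y_k=J_A(x_k),\qquad g_k=x_k-y_k\in A(y_k),\qquad R=\dist(x_0,\zero(A)).
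\]
We call $g_k$ the residual. Monotonicity gives $\norm{g_k}\leqslant\dist(x_k,\zero(A))$.

For PPA, that is $x_{k+1}=y_k$, Gu and Yang \cite{gu20} proved the tight bound
\begin{equation}\label{eq:ppa}
\norm{g_N}^2\leqslant\frac{R^2}{(N+1)(1+1/N)^N}.
\end{equation}
Halpern's iteration
\begin{equation}\label{eq:halpern}
x_{k+1}=\frac1{k+2}x_0+\frac{k+1}{k+2}(x_k-2g_k)
\end{equation}
satisfies $\norm{g_N}^2\leqslant R^2/(N+1)^2$. Park and Ryu \cite{park22} showed that no deterministic method does better, and \cite{yoon25} describes all fixed-step methods with this bound. These results place no restriction on the path of a method. Restarting Halpern's iteration after the residual has dropped by a fixed factor yields linear convergence under strong monotonicity or sharpness \cite{diakonikolas20,lu24}.

For linear operators, minimal residual methods such as Anderson acceleration have non-increasing residuals. Jia, Shehu and Yao \cite{jia26} point out that the nonlinear case is different, because two monotone operators can produce the same history and different residuals at a proposed point. Our lower bounds also compare operators that share a history. They rely on the following standard fact \cite[Theorem 20.21]{bauschke17}.

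\begin{proposition}\label{prop:extension}
Let $\Gamma\subset\hh\times\hh$ be monotone, that is, $\inner{g-g',y-y'}\geqslant0$ for all $(y,g),(y',g')\in\Gamma$. Then $\Gamma$ lies in the graph of a maximally monotone operator $A$. In particular, $J_A(y+g)=y$ for all $(y,g)\in\Gamma$.
\end{proposition}

For weak convergence we use a consequence of Lemma 2.47 and Proposition 20.38 in \cite{bauschke17}.

\begin{proposition}\label{prop:opial}
If $\norm{u_k-x^*}$ converges for every $x^*\in\zero(A)$ and $u_k-J_A(u_k)\to0$, then $\{u_k\}$ converges weakly to a point in $\zero(A)$.
\end{proposition}

\subsection{Motivations and Contributions}
First, we define what is to be measured. A \emph{method} is any deterministic rule that computes $x_k$ from $x_0$ and $y_0,\dots,y_{k-1}$, for $k\leqslant N$. The rule may depend on $N$ and need not stay in the span of the residuals. A method has \emph{residual amplitude} at most $\eps$ if, for every $A$ and $x_0$,
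\begin{equation}\label{eq:res}
\norm{g_k}^2\leqslant(1+\eps)\norm{g_j}^2,\qquad\forall j\leqslant k.
\end{equation}
It has \emph{distance amplitude} at most $\eps$ if, for every $A$ and $x_0$,
\begin{equation}\label{eq:dist}
\norm{x_k-x^*}^2\leqslant(1+\eps)\norm{x_j-x^*}^2,\qquad\forall j\leqslant k,\ x^*\in\zero(A).
\end{equation}
These conditions bound the height of every ripple on a logarithmic plot. They concern all points at which $J_A$ is evaluated, so discarding unsuccessful trial points does not hide oscillation. Distance amplitude $0$ is Fej\'er monotonicity.

For the lower bounds, let $\hh$ be separable and infinite-dimensional. Define
\[
V_{\rm res}(N,\eps)=\inf_{\text{methods satisfying \eqref{eq:res}}}\ \sup_{A,\ x_0\notin\zero(A)}\frac{\norm{g_N}^2}{R^2},
\]
and define $V_{\rm dist}(N,\eps)$ in the same way from \eqref{eq:dist}. Our main result is the following.

\begin{theorem}[Oscillation and acceleration]\label{thm:main}
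There is an absolute constant $c>0$ such that, for $N\geqslant1$ and $0\leqslant\eps\leqslant1$,
\begin{align}
\frac1{171(N+\eps N^2)}&\leqslant V_{\rm res}(N,\eps)\leqslant\frac{16}{N+\eps N^2},\label{eq:mainres}\\
\frac{c}{N+\eps N^2}&\leqslant V_{\rm dist}(N,\eps)\leqslant\frac{81}{N+\eps N^2},\label{eq:maindist}
\end{align}
where the lower bound in \eqref{eq:maindist} is asserted for $\eps=0$ and for $\eps\geqslant N^{-2/3}$. The lower bounds remain valid with $\min_{k\leqslant N}\norm{g_k}$ in place of $\norm{g_N}$.
\end{theorem}

Thus a method with the guarantee $\norm{g_N}^2\leqslant KR^2/N^2$ for all $N$ has both amplitudes at least of order $1/K$. This applies to SPPA in its accelerated parameter range and to every other discretization with such a guarantee. For $0<\eps<N^{-2/3}$, we obtain only $V_{\rm dist}(N,\eps)\geqslant\frac c2N^{-4/3}$, by monotonicity in $\eps$.

The upper bounds are attained by Algorithm \ref{al:main}, which reduces to PPA when $\beta=0$. Its restart test is of the kind used in \cite{diakonikolas20,lu24}. What is new is the analysis for a restart factor close to one, which shows that $\beta$ controls both amplitudes at the best possible cost.

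\begin{algorithm}[ht]
\caption{Restarted Halpern Iteration}\label{al:main}
Initialize $x_0$ and $\beta\in[0,1]$\;
\For{$k=0,1,\cdots$}{
$g_k=x_k-J_A(x_k)$\;
\lIf{$k=0$ or $(1+\beta)\norm{g_k}^2\leqslant\norm{g_l}^2$}{$l=k$}
$x_{k+1}=\dfrac1{k-l+2}x_l+\dfrac{k-l+1}{k-l+2}(x_k-2g_k)$\;
}
\end{algorithm}

Section \ref{sec:upper} proves the upper bounds. It also shows that, for every $\beta>0$, Algorithm \ref{al:main} shares the $o(1/k^2)$ rate and the weak convergence of SPPA, and converges linearly under an error bound. Sections \ref{sec:res} and \ref{sec:dist} prove the lower bounds, which are the main contribution.

\section{Restarted Halpern Iteration}\label{sec:upper}
We first study the iteration \eqref{eq:halpern} between two restarts. Consider the auxiliary sequence
\[
b_0=g_0,\qquad b_{k+1}=\frac k{k+2}b_k+\frac2{k+2}g_k.
\]
Induction gives
\begin{equation}\label{eq:b}
x_k=x_0-kb_k,\qquad x_{k+1}-y_k=b_{k+1}-g_k=\frac k{k+2}(b_k-g_k).
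\end{equation}
The next lemma restates the usual Lyapunov argument for \eqref{eq:halpern}; see \cite{diakonikolas20,park22}.

\begin{lemma}\label{lem:lyapunov}
For all $k\geqslant0$, we have $\norm{g_k}^2+\norm{b_k-g_k}^2\leqslant\norm{b_k}^2\leqslant\norm{g_0}^2$ and $\norm{g_k}\leqslant\norm{b_{k+1}}$.
\end{lemma}
\begin{proof}
Let $Q_k=\inner{g_k,b_k-g_k}$, so that $Q_0=0$. By \eqref{eq:b}, $y_{k+1}-y_k=b_{k+1}-g_k-g_{k+1}$. Hence
\[
0\leqslant\inner{g_{k+1}-g_k,y_{k+1}-y_k}=Q_{k+1}-\frac k{k+2}Q_k,
\]
and $Q_k\geqslant0$ for all $k$. This gives the first inequality. It also gives $\inner{g_k,b_{k+1}-g_k}\geqslant0$, which implies the last one. Finally, $\norm{b_{k+1}}\leqslant\norm{b_k}$ because $b_{k+1}$ is a convex combination of $b_k$ and $g_k$.
\end{proof}

As long as the residual has hardly decreased, $b_k$ is close to $g_k$ and the recent path is almost straight. This controls the distance to the solutions.

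\begin{lemma}\label{lem:stage}
Let $n\geqslant1$ and suppose that $(1+\beta)\norm{g_i}^2\geqslant\norm{g_0}^2$ for all $i<n$. Then, for every $x^*\in\zero(A)$,
\begin{equation}\label{eq:descent}
\norm{x_n-x^*}^2\leqslant\norm{x_0-x^*}^2-\frac{n(n+2)}{3(1+\beta)}\norm{g_0}^2.
\end{equation}
If $\beta<1/9$, then also $(1-9\beta)\norm{x_n-x^*}^2\leqslant\norm{x_j-x^*}^2$ for all $j<n$.
\end{lemma}
\begin{proof}
Let $P_k=\norm{x_0-x^*}^2-\norm{x_k-x^*}^2$ and $T=2J_A-I$. We have $x_k=\frac1{k+1}x_0+\frac k{k+1}Tx_{k-1}$ and $x_0-Tx_{k-1}=(k+1)b_k$. Expanding the squared norm of this convex combination and using $\norm{Tx_{k-1}-x^*}\leqslant\norm{x_{k-1}-x^*}$, we get
\[
(k+1)P_k\geqslant kP_{k-1}+k(k+1)\norm{b_k}^2.
\]
Summing over $1\leqslant k\leqslant n$ and using $\norm{b_k}\geqslant\norm{g_{k-1}}$, we obtain \eqref{eq:descent}.

Next, let $i=n-1$ and $\sigma=\sqrt{\beta/(1+\beta)}\norm{g_0}$. Then $\sigma\leqslant\sqrt\beta\norm{g_i}$. For $l\leqslant i$, Lemma \ref{lem:lyapunov} gives $\norm{b_l-g_l}\leqslant\sigma$, and so $\norm{b_{l+1}-b_l}\leqslant2\sigma/(l+2)$. By \eqref{eq:b}, $\norm{x_n-y_i}\leqslant\sigma$ and
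\[
\norm{x_j-y_i-(n-j)g_i}=\norm{(i-j)(b_i-g_i)+j(b_i-b_j)}\leqslant3(i-j)\sigma.
\]
Put $w=y_i-x^*$, so that $\inner{g_i,w}\geqslant0$. By the Cauchy--Schwarz inequality,
\begin{align*}
\norm{x_j-x^*}&\geqslant\sqrt{\norm w^2+(n-j)^2\norm{g_i}^2}-3(i-j)\sigma\\
&\geqslant\sqrt{1-9\beta}\norm w+3\sqrt\beta(n-j)\norm{g_i}-3(i-j)\sigma\\
&\geqslant\sqrt{1-9\beta}\,(\norm w+\sigma)\geqslant\sqrt{1-9\beta}\norm{x_n-x^*}.\qedhere
\end{align*}
\end{proof}

We now turn to Algorithm \ref{al:main}. Let $0=k_0<k_1<\cdots$ be its restart times and $r_s=\norm{g_{k_s}}$. Each restart is followed by another one. This follows from \eqref{eq:descent} if $r_s>0$, and it is immediate if $r_s=0$. Given $N\geqslant1$, define $S$ by $k_S<N\leqslant k_{S+1}$, and let $n_s=\min\{k_{s+1},N\}-k_s$ for $s\leqslant S$. Then $\sum_sn_s=N$, and the two lemmas give
\begin{equation}\label{eq:sum}
\norm{g_N}\leqslant r_S\leqslant(1+\beta)^{-(S-s)/2}r_s,\qquad\sum_{s=0}^Sn_s(n_s+2)r_s^2\leqslant3(1+\beta)R^2.
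\end{equation}

\begin{theorem}\label{thm:upper}
Algorithm \ref{al:main} has residual amplitude at most $\beta$. If $\beta\leqslant1/18$, it has distance amplitude at most $18\beta$. Moreover,
\[
\norm{g_N}^2\leqslant\frac{4(1+\beta)^2R^2}{N+\beta N^2},\qquad\forall N\geqslant1.
\]
\end{theorem}
\begin{proof}
Let $k_s\leqslant j<k_{s+1}$ and $k>j$. By Lemma \ref{lem:lyapunov} and the restart test, $\norm{g_k}^2\leqslant r_s^2\leqslant(1+\beta)\norm{g_j}^2$. Let $k'=\min\{k,k_{s+1}\}$. If $\beta\leqslant1/18$, the two parts of Lemma \ref{lem:stage} give
\[
\norm{x_k-x^*}^2\leqslant\norm{x_{k'}-x^*}^2\leqslant\frac{\norm{x_j-x^*}^2}{1-9\beta}\leqslant(1+18\beta)\norm{x_j-x^*}^2.
\]
Since $n_s(n_s+2)\geqslant3n_s$, \eqref{eq:sum} implies $N\norm{g_N}^2\leqslant(1+\beta)R^2$. It also implies
\begin{equation}\label{eq:conv}
N\norm{g_N}\leqslant\sum_{s=0}^Sn_sr_s(1+\beta)^{-(S-s)/2}.
\end{equation}
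By the Cauchy--Schwarz inequality, $\beta N^2\norm{g_N}^2\leqslant3(1+\beta)^2R^2$. Adding the two estimates completes the proof.
\end{proof}

The choices $\beta=\eps$ and $\beta=\eps/18$ prove the upper bounds in Theorem \ref{thm:main}. The second choice satisfies \eqref{eq:res} and \eqref{eq:dist} simultaneously.

\begin{theorem}[$o(1/k^2)$ rate and weak convergence]
If $\beta>0$, then $k^2\norm{g_k}^2\to0$ and $\{x_k\}$ converges weakly to a point in $\zero(A)$.
\end{theorem}
\begin{proof}
By \eqref{eq:sum}, $(k_{s+1}-k_s)r_s\to0$. The right-hand side of \eqref{eq:conv} is at most the convolution of this sequence with a summable one, so it tends to zero. By \eqref{eq:descent}, Proposition \ref{prop:opial} applies to $\{x_{k_s}\}$. For $k_s\leqslant k\leqslant k_{s+1}$, \eqref{eq:b} and Lemma \ref{lem:lyapunov} give $\norm{x_k-x_{k_s}}\leqslant(k_{s+1}-k_s)r_s$. Hence the whole sequence has the same weak limit.
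\end{proof}

\begin{theorem}[Linear convergence]\label{thm:linear}
Suppose that $\dist(x,\zero(A))\leqslant\kappa\norm{x-J_A(x)}$ at all iterates. Then
\[
\norm{g_N}^2\leqslant\sqrt2R^2\exp\left(-\frac N{6\kappa^2}-\frac{\sqrt\beta N}{3\kappa}\right).
\]
\end{theorem}
\begin{proof}
From \eqref{eq:descent}, the error bound and $\norm{g_N}\leqslant\dist(x_N,\zero(A))$, we have
\[
\norm{g_N}^2\leqslant R^2\exp\Big(-\sum_{s=0}^S\frac{n_s(n_s+2)}{6\kappa^2}\Big).
\]
We also have $\norm{g_N}^2\leqslant(1+\beta)^{-S}R^2\leqslant2R^2\ee^{-2\beta(S+1)/3}$. Multiply the two bounds and use $\frac{n^2}{6\kappa^2}+\frac{2\beta}3\geqslant\frac{2\sqrt\beta n}{3\kappa}$.
\end{proof}

\section{Oscillation of the Residual}\label{sec:res}
Write $\hh$ as the sum of two copies of one space, and let
\begin{equation}\label{eq:matrix}
B=\begin{pmatrix}0&I\\-I&0\end{pmatrix},\qquad A=(pB+mI)^{-1},\qquad\kappa^2=p^2+(m+1)^2,
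\end{equation}
where $p>0$ and $m>1$. This is a damped version of the matrix example in \cite{gu20,yuan23}. Its only zero is $0$, and $\norm x=\kappa\norm{x-J_A(x)}$ for all $x$. We show that a step which greatly lowers the residual of $A$ would raise the residual of another operator with the same history.

\begin{lemma}\label{lem:reflect}
Let $m>1+\eps$, and apply a method satisfying \eqref{eq:res} to \eqref{eq:matrix}. Then, for $k\geqslant1$,
\[
\norm{g_k}^2\geqslant\left(1-\frac{4m}{\kappa^2}\right)\left(1-\frac\eps{m-1}\right)\min_{j<k}\norm{g_j}^2.
\]
\end{lemma}
\begin{proof}
Let $\eta=\min_{j<k}\norm{g_j}$. Reverse the sign of the damping and define $v=(pB+(1-m)I)^{-1}x_k$. Then $\norm{g_k}^2=(1-4m/\kappa^2)\norm v^2$, so we may assume that $\norm v<\eta$. Choose a unit vector $e$ orthogonal to $v$, $x_k$ and all $y_j,g_j$ with $j<k$. Set
\[
\lambda=\sqrt{m(\eta^2-\norm v^2)},\qquad g^+=v+\lambda e,\qquad y^+=x_k-g^+=(pB-mI)v-\lambda e.
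\]
Since $y_j=(pB+mI)g_j$ and $B$ is skew-adjoint, we have
\[
\inner{g_j-g^+,y_j-y^+}=m\inner{g_j-v,g_j+v}-\lambda^2=m(\norm{g_j}^2-\eta^2)\geqslant0.
\]
The point $z=-(m\eta^2/\lambda)e$ satisfies $\inner{g_j,y_j-z}=m\norm{g_j}^2$ and $\inner{g^+,y^+-z}=0$. Hence the pairs $(y_j,g_j)$ with $j<k$, $(y^+,g^+)$ and $(z,0)$ form a monotone set. Extend it by Proposition \ref{prop:extension}. On the extension, the method generates the same points $x_0,\dots,x_k$, and its residual at $x_k$ is $g^+$. By \eqref{eq:res},
\[
\eta^2+(m-1)(\eta^2-\norm v^2)=\norm{g^+}^2\leqslant(1+\eps)\eta^2.
\]
Thus $\norm v^2\geqslant(1-\frac\eps{m-1})\eta^2$.
\end{proof}

\begin{theorem}\label{thm:res}
Let $0\leqslant\eps\leqslant1$ and $\kappa\geqslant8$. There is a linear maximally monotone operator with error bound constant $\kappa$ on which every method satisfying \eqref{eq:res} has
\[
\min_{k\leqslant N}\norm{g_k}^2\geqslant\frac{R^2}{\kappa^2}\left(1-\frac8{\kappa^2}-\frac{4\sqrt\eps}\kappa\right)^N.
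\]
\end{theorem}
\begin{proof}
Take $m=2+\kappa\sqrt\eps/2$. Then $m+1<\kappa$, so \eqref{eq:matrix} determines $p>0$. We have $\frac{4m}{\kappa^2}+\frac\eps{m-1}\leqslant\frac8{\kappa^2}+\frac{4\sqrt\eps}\kappa$ and $\norm{g_0}=R/\kappa$. Now apply Lemma \ref{lem:reflect} for $k=1,\dots,N$.
\end{proof}

For $\kappa^2=64(N+\eps N^2)$, Bernoulli's inequality shows that the $N$th power is at least $3/8$. This proves the lower bound in \eqref{eq:mainres}.

Two further conclusions follow. First, the exponent in Theorem \ref{thm:linear} is optimal up to a constant among methods with residual amplitude at most $\beta$. Second, for $\eps=0$ we may take $\kappa^2=4m(N+1)$ in Lemma \ref{lem:reflect} and let $m\downarrow1$. This gives
\[
V_{\rm res}(N,0)\geqslant\frac1{4(N+1)(1+1/N)^N}.
\]
In view of \eqref{eq:ppa}, a method with non-increasing residuals can at best halve the worst-case residual of PPA.

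\section{Oscillation of the Distance}\label{sec:dist}
We call a point $z$ \emph{admissible at step $k$} if $\inner{g_i,y_i-z}\geqslant0$ for all $i<k$. In that case Proposition \ref{prop:extension} provides an operator that has $z$ as a zero and leads to the same points $x_0,\dots,x_k$. Therefore \eqref{eq:dist} implies
\begin{equation}\label{eq:admissible}
\norm{x_k-z}^2\leqslant(1+\eps)\norm{x_j-z}^2\quad\text{for all }j<k\text{ and all }z\text{ admissible at step }k.
\end{equation}
A plane rotation is of little use here, since one revolution already encloses the solution within that plane. We need trajectories that never come back.

\subsection{Positive Amplitude}
We use a spiral that keeps entering new dimensions. Curves of this type are familiar from counterexamples to strong convergence, such as \cite{hundal04}. We surround the spiral by a narrow tube and show that the method cannot leave it.

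Let $\eps>0$ and $N\geqslant\eps^{-3/2}$. Throughout this subsection $\eps$ is smaller than a suitable absolute constant $\eps_0$. The constants in $O(\cdot)$ are absolute, and $o(1)$ denotes a quantity that tends to $0$ with $\eps$, uniformly in all other variables. Set
\[
\rho=400\sqrt\eps,\quad\delta=\frac{10^{-6}}{\sqrt\eps N},\quad\theta=10^{-3},\quad a=4\cdot10^4\sqrt\eps\,\delta,\quad\mathcal I=\left[1,\frac1{100\rho}\right].
\]
Note that $\delta\leqslant\eps$ and $\theta a=\rho\delta/10$. In $\hh=\ell^2$, define
\[
\gamma(t)=\ee^{-\rho t-t^2/2}\big(t^i/\sqrt{i!}\big)_{i\geqslant0},\qquad\text{so that}\qquad\inner{\gamma(s),\gamma(t)}=\ee^{-\rho(s+t)-(s-t)^2/2}.
\]

\begin{lemma}\label{lem:curve}
Let $s,t\in\mathcal I$, $h=|s-t|$, $\bar h=\min\{h,1\}$ and $\Delta=\gamma(s)-\gamma(t)$. Then:
\begin{enumerate}
\item[(a)] $\norm{\gamma(t)}$ and $\norm{\gamma'(t)}$ lie in $[0.99,1]$, and $\norm{\gamma''(t)}\leqslant2$;
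\item[(b)] $\norm{\gamma'(s)-\gamma'(t)}\leqslant2\bar h$, and $|\inner{n,\Delta}|\leqslant2\bar h^2\norm n$ whenever $n\perp\gamma'(t)$;
\item[(c)] $\norm\Delta^2\geqslant\bar h^2/2$ and $\inner{\gamma'(s)-\gamma'(t),\Delta}=-\rho\norm\Delta^2$;
\item[(d)] $\inner{\gamma'(t),\Delta}\geqslant0.98\min\{h,\rho\}$ if $s\geqslant t$.
\end{enumerate}
\end{lemma}
\begin{proof}
The squared norms of $\gamma$, $\gamma'$ and $\gamma''$ are $\ee^{-2\rho t}$ times $1$, $1+\rho^2$ and $3+2\rho^2+\rho^4$, respectively. This gives (a), and (b) follows by Taylor's formula. For (c), we have $\norm\Delta^2\geqslant2\ee^{-\rho(s+t)}(1-\ee^{-h^2/2})\geqslant\bar h^2/2$. The identity in (c) follows by differentiating $\norm{\gamma(s+u)-\gamma(t+u)}^2=\ee^{-2\rho u}\norm\Delta^2$ at $u=0$. For (d), direct calculation gives $\inner{\gamma'(t),\Delta}=\ee^{-2\rho t}\big(qh+(1-q)\rho\big)$ with $q=\ee^{-\rho h-h^2/2}\in(0,1]$.
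\end{proof}

The \emph{tube} is the set of points $x=\gamma(t)+n$ with $t\in\mathcal I$, $n\perp\gamma'(t)$ and $\norm n\leqslant a$.

\begin{lemma}\label{lem:tube}
There is a maximally monotone operator $A$ with $0\in A(0)$ whose residual at each point $x=\gamma(t)+n$ of the tube is $g=-\delta\gamma'(t)+\theta n$.
\end{lemma}
\begin{proof}
Take a second point $\tilde x=\gamma(s)+\tilde n$ with the corresponding vector $\tilde g$, and let $\nu=\tilde n-n$. By (b) and (c), $\norm{\gamma'(s)-\gamma'(t)}\leqslant3\norm\Delta$ and $|\inner{\nu,\Delta}|\leqslant8a\norm\Delta^2$. Hence
\[
\inner{\tilde g-g,\tilde x-x}-\norm{\tilde g-g}^2\geqslant(\rho\delta-8\theta a-18\delta^2)\norm\Delta^2-3\delta\norm\Delta\norm\nu+(\theta-2\theta^2)\norm\nu^2.
\]
This quadratic form is non-negative, because $\rho\delta-8\theta a=\rho\delta/5$ and $\delta/\rho=o(1)$. Moreover, $\inner{\gamma',\gamma}=-\rho\norm\gamma^2$ gives $\inner{g,x-g}\geqslant0.98\rho\delta-\theta a-\delta^2\geqslant0$. Thus the pairs $(x-g,g)$ and $(0,0)$ form a monotone set, and Proposition \ref{prop:extension} applies.
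\end{proof}

\begin{theorem}\label{thm:tube}
Apply a method satisfying \eqref{eq:dist} to the operator of Lemma \ref{lem:tube}, starting from $x_0=\gamma(2)$. Then $R\leqslant1$ and $\norm{g_k}\geqslant0.99\cdot10^{-6}/(\sqrt\eps N)$ for all $k\leqslant N$.
\end{theorem}
\begin{proof}
It suffices to show that all iterates lie in the tube. We prove by induction that $x_k=\gamma(t_k)+n_k$ is in the tube and that $t_k\leqslant\max_{i<k}t_i+12\delta$ for $k\geqslant1$. Here $t_0=2$ and $n_0=0$. Assume this for all indices below $k$, and put
\[
\tau=\max_{i<k}t_i,\qquad h_i=\tau-t_i,\qquad e=\gamma'(\tau)/\norm{\gamma'(\tau)}.
\]

Step 1: Finding admissible points. For $i<k$ and $z=\gamma(\tau)+w$, we have
\begin{align*}
\inner{g_i,y_i-z}={}&\delta\inner{\gamma'(t_i),\gamma(\tau)-\gamma(t_i)}+\delta\inner{\gamma'(t_i),w}-\theta\inner{n_i,\gamma(\tau)-\gamma(t_i)}\\
&-\theta\inner{n_i,w}+\theta\norm{n_i}^2-\norm{g_i}^2.
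\end{align*}
Suppose that $\norm w\leqslant2\sqrt\eps$. Replace $\gamma'(t_i)$ by $\gamma'(\tau)$ in the second term and drop the third term. By (b), the error is at most $(2\delta\norm w+2\theta a)\min\{h_i,1\}\leqslant0.21\delta\min\{h_i,\rho\}$. Using (d), we obtain
\begin{equation}\label{eq:cut}
\inner{g_i,y_i-z}\geqslant\frac\delta2\min\{h_i,\rho\}+\delta\inner{\gamma'(\tau),w}-\theta\inner{n_i,w}-\delta^2.
\end{equation}

Step 2: Bounding the speed. By \eqref{eq:cut}, $z=\gamma(\tau)+2\delta e$ is admissible. Apply \eqref{eq:admissible} with an index $j$ for which $t_j=\tau$. This gives
\begin{equation}\label{eq:speed}
\norm{x_k-\gamma(\tau)-2\delta e}^2\leqslant(1+\eps)(4\delta^2+a^2)\leqslant(2.1\delta)^2.
\end{equation}
Let $t_k$ minimize $\norm{x_k-\gamma(t)}$ over $\mathcal I$, and let $n_k=x_k-\gamma(t_k)$. Then $\norm{n_k}\leqslant4.1\delta$ and $\norm{\gamma(t_k)-\gamma(\tau)}\leqslant8.2\delta$, so $|t_k-\tau|\leqslant12\delta$ by (c). Consequently $1<t_k\leqslant2+12N\delta<1/(100\rho)$, and therefore $n_k\perp\gamma'(t_k)$. It remains to show that $\norm{n_k}\leqslant a$.

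Step 3: Passing to local coordinates. Suppose that $\norm{n_k}>a$. Call an index $i<k$ \emph{recent} if $h_i\leqslant120\delta$. Write $x_i-\gamma(\tau)=\delta\xi_ie+\pi_i$ with $\pi_i\perp e$. For recent $i$ and for $i=k$, Taylor's formula gives
\[
\pi_i=n_i+O(\delta^2),\qquad\xi_i=\norm{\gamma'(\tau)}(t_i-\tau)/\delta+O(\delta).
\]
Also $\xi_k\geqslant-0.1$ by \eqref{eq:speed}. Since $\delta^2/a=o(1)$, we may define
\[
u=\frac{\pi_k}{\norm{\pi_k}},\qquad\alpha_i=\frac{\inner{n_i,u}}a\in[-1,1]\quad(i<k),\qquad z_s=\gamma(\tau)+s\delta e-\frac\delta{\sqrt\eps}u\quad(|s|\leqslant50).
\]
We have $\norm{z_s-\gamma(\tau)}\leqslant2\sqrt\eps$ because $\delta\leqslant\eps$. Thus \eqref{eq:cut} yields, for all $i<k$,
\begin{equation}\label{eq:cut2}
\delta^{-2}\inner{g_i,y_i-z_s}\geqslant\frac{\min\{h_i,\rho\}}{2\delta}+s\norm{\gamma'(\tau)}+40\alpha_i-1-o(1).
\end{equation}
For recent $i$, expanding the squares gives
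\begin{align*}
\delta^{-2}\norm{x_i-z_s}^2&=\eps^{-1}+(\xi_i-s)^2+8\cdot10^4\alpha_i+o(1),\\
\delta^{-2}\norm{x_k-z_s}^2&\geqslant\eps^{-1}+(\xi_k-s)^2+8\cdot10^4-o(1).
\end{align*}
Hence, if $z_s$ is admissible and $i$ is recent, \eqref{eq:admissible} implies
\begin{equation}\label{eq:local}
(\xi_k-s)^2+8\cdot10^4(1-\alpha_i)\leqslant(\xi_i-s)^2+1+o(1).
\end{equation}

Step 4: Reaching a contradiction. By \eqref{eq:cut2}, $z_{50}$ is admissible, since $49.5-40-1>0$. For recent $i$ we have $|\xi_i-50|\leqslant170+o(1)$, so \eqref{eq:local} gives $\alpha_i\geqslant1/2$. It follows that $z_{-15}$ is admissible too. Indeed, up to $o(1)$, the right-hand side of \eqref{eq:cut2} is at least $-15+20-1$ for recent $i$, and at least $60-15-40-1$ for the other indices.

The index $0$ is not recent, because $\alpha_0=0$. Let $j$ be the first index with $t_j\geqslant\tau-15\delta$. Then $1\leqslant j<k$, and the induction hypothesis gives $t_j\leqslant\tau-3\delta$. So $j$ is recent and $|\xi_j+15|\leqslant12.1$. With $s=-15$ and $i=j$, \eqref{eq:local} gives $14.9^2\leqslant12.1^2+1+o(1)$, which is false.
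\end{proof}

This proves the lower bound in \eqref{eq:maindist} for $N^{-2/3}\leqslant\eps<\eps_0$. For $\eps\geqslant\eps_0$, the unrestricted lower bound of order $N^{-2}$ suffices. We recall its standard proof; the sharp version is in \cite{park22}. Let $x_0=0$. Once $x_k$ is known, choose a unit vector $e_k$ orthogonal to $x_0,\dots,x_k$ and $e_0,\dots,e_{k-1}$. Answer according to the nonexpansive map
\[
(2J_A-I)x=e_0+\sum_{i<N}\inner{x,e_i}e_{i+1},
\]
whose value at $x_k$ involves only $e_0,\dots,e_k$. Its fixed point is $x^*=e_0+\dots+e_N$, and $-2\inner{g_k,x^*}=1$ for all $k\leqslant N$. Hence $\norm{g_k}\geqslant R/(2N+2)$.

\subsection{Zero Amplitude}
For $\eps=0$, the tube gives only the order $N^{-4/3}$. We obtain the correct order $N^{-1}$ from a travelling pulse. The idea is that a Fej\'er monotone method can add old update directions but cannot subtract them. Adding them sharpens the pulse, and the bound on its norm limits how much sharpening is possible.

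In this subsection $\hh=L^2(\mathbb R)$, $\partial$ is differentiation in the space variable $u$, and $T_sf=f(\cdot-s)$. The letter $C$ denotes absolute constants. Let $G$ be the standard normal density, and let $\phi$ be the convolution of $G$ with $\ee^u\mathbf 1_{\{u<0\}}$, scaled so that $\norm\phi=1$. Define
\[
\norm f_w=\int\ee^u|f(u)|\,\dd u,\qquad U_s=\ee^sT_{-s},\qquad\Lambda f=\inner{f,\partial\phi}.
\]
Each $U_s$ is an isometry for $\norm\cdot_w$. Below, $f$ is a finite linear combination of translates of $\phi$ and of its derivatives.

\begin{lemma}\label{lem:pulse}
There is an absolute constant $c_1>0$ such that:
\begin{enumerate}
\item[(a)] $\norm f_w\leqslant\norm{\partial f}_w$ and $\norm{U_sf-f}_w\leqslant2|s|\norm{\partial f}_w$;
\item[(b)] $\norm{\partial^q\phi}_w\leqslant C\sqrt{q!}$ for all $q\geqslant0$;
\item[(c)] $|\Lambda f|\leqslant C\norm f_w$ and $|\Lambda(U_sf-U_{s'}f)|\leqslant C\min\{|s-s'|,1\}\norm f_w$;
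\item[(d)] $\Lambda\phi=0$ and $\Lambda(U_s\phi)\geqslant c_1\min\{s,1\}$ for $s\geqslant0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from $|f(u)|\leqslant\int_u^\infty|\partial f|$ and $\frac{\dd}{\dd s}U_sf=U_s(f+\partial f)$. For (b), note that $\norm\cdot_w$ is submultiplicative under convolution. Moreover, $\partial^qG=\pm H_qG$, where the Hermite polynomial $H_q$ satisfies $\int H_q^2G=q!$. The Cauchy--Schwarz inequality then gives $\norm{\partial^qG}_w\leqslant\ee\sqrt{q!}$.

For (c), $\ee^{-u}\phi(u)$ is a multiple of $\int_u^\infty\ee^{-v}G(v)\,\dd v$. Hence $\psi=\ee^{-u}\partial\phi$ is bounded and Lipschitz, and $\Lambda(U_sf)=\int\ee^uf(u)\psi(u-s)\,\dd u$.

For (d), the function $K(s)=\inner{T_s\phi,\phi}$ is a positive multiple of $\ee^{-|\cdot|}*\ee^{-(\cdot)^2/4}$. Therefore $\Lambda(U_s\phi)=-\ee^sK'(s)$ is a fixed positive multiple of
\[
\int_0^\infty\ee^{s-v}\ee^{-(s-v)^2/4}\left(1-\ee^{-sv}\right)\dd v.
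\]
Restricting the integral to $s+1\leqslant v\leqslant s+2$ gives the claim.
\end{proof}

\begin{theorem}\label{thm:fejer}
There are absolute constants $c_2,c_3\in(0,1)$ with the following property. Let $\delta=c_2/\sqrt N$, $2J_A-I=T_\delta$ and $x_0=\phi$, so that $R=1$. Then every method with distance amplitude $0$ has $\norm{g_k}\geqslant c_3/\sqrt N$ for all $k\leqslant N$.
\end{theorem}
\begin{proof}
Step 1: Deriving a delay equation. Since $T_\delta$ is an isometry, $\inner{g_j,y_j}=0$. So the points admissible at step $k+1$ form the cone $\{z:\inner{g_j,z}\leqslant0,\ j\leqslant k\}$. Taking $z=0$ in \eqref{eq:admissible} gives $\norm{x_{k+1}}\leqslant1$. Replacing $z$ by large multiples gives $\inner{x_k-x_{k+1},z}\leqslant0$ on the cone. By Farkas' lemma,
\[
x_{k+1}=x_k+\sum_{j\leqslant k}\lambda_{kj}(T_\delta-I)x_j,\qquad\lambda_{kj}\geqslant0.
\]
In particular, each $x_k$ is a finite combination of translates of $\phi$. The operator $T_\delta$ multiplies $\int\ee^uf$ by $\ee^\delta$. Hence we can define $0=t_0\leqslant t_1\leqslant\dots\leqslant t_N$ by $\int\ee^ux_k=\ee^{t_k}\int\ee^u\phi$, and $t_{k+1}=t_k$ only if $x_{k+1}=x_k$. Put $X(t_k)=x_k$ and
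\[
X(t)=x_k+\frac{\ee^t-\ee^{t_k}}{\ee^{t_{k+1}}-\ee^{t_k}}(x_{k+1}-x_k),\qquad t_k<t<t_{k+1}.
\]
For such $t$, let $\Ex$ denote the average over two independent variables $h$ and $v$. The delay $h$ equals $t-t_j$ with probability proportional to $\lambda_{kj}\ee^{t_j}$. The variable $v$ has density $\ee^v/(\ee^\delta-1)$ on $[0,\delta]$. Since $T_\delta-I=-\partial\int_0^\delta T_v\,\dd v$, we have
\[
\dot X(t)=\Ex\left[\ee^h\frac{T_\delta-I}{\ee^\delta-1}X(t-h)\right]=-\partial\,\Ex\left[\ee^{h-v}T_vX(t-h)\right].
\]
The centered pulse $Z(t)=T_{-t}X(t)$ therefore satisfies
\begin{equation}\label{eq:delay}
\dot Z(t)=\partial\,\Ex\big[Z(t)-U_{h-v}Z(t-h)\big],\qquad Z(0)=\phi,\qquad\norm{Z(t)}\leqslant1.
\end{equation}
We measure the accumulated delay by the continuous function $\E$ defined by
\[
\dot\E(t)=\delta+\Ex\min\{h,1\},\qquad\E(t)=0\ \text{ for }t\leqslant0.
\]

Step 2: Controlling the shape. Let $M_q(t)=\max_{0\leqslant s\leqslant t}\norm{\partial^qZ(s)}_w$. By Lemma \ref{lem:pulse}(a), $M_q\leqslant M_{q+1}$. By \eqref{eq:delay}, $\|\partial^q\dot Z\|_w\leqslant2M_{q+1}$. Using this bound for $q+1$ together with Lemma \ref{lem:pulse}(a), we get
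\[
\norm{\partial^{q+1}\big(Z(t)-U_{h-v}Z(t-h)\big)}_w\leqslant\min\{4h+2\delta,\,2\}\,M_{q+2}(t).
\]
Hence $\|\partial^q\dot Z\|_w\leqslant4M_{q+2}\dot\E$, and so $M_q(t)\leqslant M_q(0)+4\int_0^tM_{q+2}\,\dd\E$. We iterate this inequality, as in the Cauchy--Kovalevskaya theorem:
\[
M_2(t)\leqslant\sum_{i<n}\frac{(4\E(t))^i}{i!}M_{2i+2}(0)+\frac{(4\E(t))^n}{n!}M_{2n+2}(t).
\]
By Lemma \ref{lem:pulse}(b), $M_{2i+2}(0)\leqslant C2^{i}(i+1)!$. The same bound holds for $M_{2i+2}(t)$ with a constant that depends on the run but not on $i$, since $Z$ is a finite combination of translates of $\phi$. If $\E(t)\leqslant1/16$, the remainder thus tends to zero and $M_2(t)\leqslant C$. Consequently,
\begin{equation}\label{eq:shape}
\norm{Z(t)-Z(s)}_w\leqslant C\big(\E(t)-\E(s)\big),\qquad0\leqslant s\leqslant t,\quad\E(t)\leqslant1/16.
\end{equation}

Step 3: Using the bound on the norm. Fix $t>0$ with $\E(t)\leqslant1/16$. For almost all $s\leqslant t$, integration by parts in \eqref{eq:delay} gives
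\[
\frac{\dd}{\dd s}\inner{Z(s),\phi}=\Ex\Big[\Lambda U_{h-v}\phi+\Lambda(U_{h-v}-I)\big(Z(s-h)-\phi\big)+\Lambda\big(Z(s-h)-Z(s)\big)\Big].
\]
By Lemma \ref{lem:pulse}(c), (d) and \eqref{eq:shape},
\begin{equation}\label{eq:gain}
\frac{\dd}{\dd s}\inner{Z(s),\phi}\geqslant c_1\dot\E(s)-C\delta-C\E(t)\dot\E(s)-C\,\Ex\big[\E(s)-\E(s-h)\big].
\end{equation}
Let $h_0=\sqrt{\E(t)}$. Considering $h\leqslant h_0$ and $h>h_0$ separately, we find
\[
\E(s)-\E(s-h)\leqslant\E(s)-\E(s-h_0)+h_0\min\{h,1\}.
\]
Thus the last average in \eqref{eq:gain} has integral at most $2h_0\E(t)$ over $[0,t]$. Since $\inner{Z(t),\phi}\leqslant1=\inner{Z(0),\phi}$, integrating \eqref{eq:gain} yields
\[
0\geqslant c_1\E(t)-C\delta t-C\E(t)^{3/2}.
\]
So there is an absolute constant $\E_0\in(0,1/16]$ such that $\E(t)\leqslant\E_0$ implies $\E(t)\leqslant C\delta t$.

Step 4: Counting the iterations. Suppose that $t\leqslant t_N$ and $\E(t)\leqslant\E_0$. The points $t_k$ divide $[0,t]$ into at most $N$ intervals. On each of them, $h$ is at least the distance to the left endpoint. Since $\E(t)<1/2$, each interval has length less than $1$ and contributes at least half of its squared length to $\E(t)$. Hence $\E(t)\geqslant t^2/(2N)$. Together with Step 3, this gives $\E(t)\leqslant CN\delta^2=Cc_2^2$. For small $c_2$ this is less than $\E_0$. By continuity, $\E$ never reaches $\E_0$ on $[0,t_N]$, and \eqref{eq:shape} gives $\norm{Z(t_k)-\phi}_w\leqslant Cc_2^2$ for all $k\leqslant N$.

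Finally, $2\norm{g_k}=\norm{(T_{-\delta}-I)Z(t_k)}$ and $T_{-\delta}=\ee^{-\delta}U_\delta$. By Lemma \ref{lem:pulse}(c) and (d),
\[
2\norm{g_k}\norm{\partial\phi}\geqslant\Lambda(T_{-\delta}-I)Z(t_k)\geqslant c_1\ee^{-\delta}\delta-C\delta\norm{Z(t_k)-\phi}_w\geqslant\frac{c_1\delta}2,
\]
provided that $c_2$ is small enough.
\end{proof}

This completes the proof of Theorem \ref{thm:main}.

\section{Conclusion and Discussion}
We have shown that oscillation is a necessary part of worst-case acceleration for monotone inclusions. A better discretization can reduce it on particular problems, as the experiments in \cite{yuan23} indicate. However, a method that is guaranteed not to oscillate has the rate of PPA at best, and a fixed amplitude $\eps\in(0,1]$ costs a factor of order $1/\eps$ in the accelerated bound. Restarted Halpern iteration attains this order for the residual and the distance at the same time. The hard instances in Theorems \ref{thm:res}, \ref{thm:tube} and \ref{thm:fejer} do not depend on the method. These three theorems therefore also cover randomized methods whose amplitude bound holds for every outcome of the randomization.

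Several questions remain. First, we have not determined $V_{\rm dist}(N,\eps)$ for $0<\eps<N^{-2/3}$, where our bounds differ by a factor of order at most $N^{1/3}$. We expect \eqref{eq:maindist} to hold there as well. Second, the constants in Section \ref{sec:dist} are far from optimal, and even $V_{\rm res}(N,0)$ is known only within a factor of four. Finally, the lower bounds use operators that are not subdifferentials. It would be valuable to find the corresponding law for convex minimization.

\end{document}
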